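# The ADMM Penalty Cannot Be Learned in the Worst Case: Residual–Feasibility Trade-offs on Unbounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** On unbounded sets, the guarantees of the stochastic alternating direction method of multipliers (ADMM) depend on a penalty parameter. Its tuned value is the unknown ratio of the multiplier norm $D_\lambda$ to the primal distance $D_x$. We prove that this dependence cannot be removed in high dimension. If the ratio is only known to lie in $[1/H,H]$, every method loses a factor of order $H$ against the tuned bounds, as a fixed penalty does. This holds without noise, for randomized methods that solve both subproblems exactly and adapt a separate penalty for each constraint. We then determine the trade-off between primal residual and feasibility violation. Let $\varphi$ grow between two powers larger than one. The least violation compatible with a residual bound $\varphi(D_x)/N$ has order $(D_x+\varphi^*(D_\lambda)/D_\lambda)/N$, where $\varphi^*$ is the conjugate function. Above a noise floor, a restarted stochastic ADMM with importance sampling attains this with logarithmically many extra iterations.

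**Keywords** Stochastic ADMM · Lower complexity bounds · Penalty parameter · Unbounded feasible sets

**Mathematics Subject Classification** 90C15 · 90C25 · 90C60

## 1 Introduction

Chen, Chen, Ouyang and Pasiliao [1] introduced SAI, an accelerated stochastic ADMM with importance sampling. Their analysis bounds the primal residual and the feasibility violation separately, and it allows unbounded feasible sets. Without a diameter, the bounds involve the distance $D_x$ to a solution, the norm $D_\lambda$ of a multiplier, and a free penalty $\rho$. After $N$ iterations, the residual bound contains $\rho D_x^2/N$ and the violation bound contains $(D_x+D_\lambda/\rho)/N$.

The choice $\rho=D_\lambda/D_x$ turns these terms into $D_xD_\lambda/N$ and $2D_x/N$, but neither distance is known in advance. In unconstrained Lipschitz convex minimization, an unknown distance costs at most a logarithmic factor [2,3]. One might therefore expect an adaptive penalty to recover the tuned bounds at a similar cost.

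We show that no method can do so when the dimension is large relative to $N$. We also show what can be improved. The square $D_x^2$ can be replaced by any power larger than one, and conjugation dictates the effect on feasibility.

Section 2 sets up the problem and reviews earlier work. Section 3 states the lower bounds, the algorithm and its guarantees, and Sect. 4 proves them. Section 5 works out examples, and Sect. 6 concludes.

## 2 Problem Formulation and Related Works

We study the problem of [1],

$$
\min_{x\in X,\ y\in Y}\ f(x)+g(y),\qquad\text{s.t. } Kx+By=c,\qquad f(x)=\mathbb E_\xi F(x,\xi). \tag{1}
$$

The sets $X,Y$ are closed and convex, $g$ is closed, convex and finite on $Y$, and each $F(\cdot,\xi)$ is convex. We scale the constraint so that $\|K\|\le1$. As in [1], a feasible starting point $(x_0,y_0)$ is given, a solution exists, and the ADMM subproblems are solvable.

The sample subgradients satisfy $\|F'(x,\xi)\|\le J(\xi)$ on $X$, and $\sigma=\mathbb EJ(\xi)$. Importance sampling [1,4] draws $\xi$ with density $J/\sigma$ relative to its original law and returns $G=\sigma F'(x,\xi)/J(\xi)$. We use only the resulting properties

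$$
\|G\|\le\sigma,\qquad \mathbb EG\in\partial f(x). \tag{2}
$$

In particular, $f$ is $\sigma$-Lipschitz on $X$. We do not assume smoothness.

Write $\mathcal R=f(x)+g(y)-F^*$ for the primal residual, where $F^*$ is the optimal value, and $\mathcal V=\|Kx+By-c\|$ for the violation. Up to constants and terms containing the smoothness constant of $f$, Theorem 3.1 of [1] reads

$$
\mathbb E\mathcal R\lesssim\frac{\rho D_x^2}{N}+\Big(\frac1\theta+\theta D_x^2\Big)\frac{\sigma}{\sqrt N},
\qquad
\mathbb E\mathcal V\lesssim\frac{D_x+D_\lambda/\rho}{N}+\frac{1+\theta D_x}{N^{3/4}}\sqrt{\frac{\sigma}{\theta\rho}}, \tag{3}
$$

where $\theta>0$ is a step-size parameter. Weighted squared distances also govern the earlier analyses [5–7].

Many rules adjust the penalty during a run. They include residual balancing [8], spectral rules [9], recent online and per-constraint schemes [10,11], and primal-weight updates for linear programming [12].

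The lower bounds of Ouyang and Xu [13] and of Woodworth and Srebro [14] treat classes with prescribed size parameters. They certify tuned rates of order $1/N$, but do not address whether one method can attain those rates on several classes at once. The recent lower bound in [15] concerns the ergodic KKT residual of ADMM itself. The closest obstruction we know is due to Zhang et al. [16]. They show that zero-respecting methods cannot in general approximate the optimal value of a simple bilevel problem. Our construction also hides the optimal value, and it quantifies the consequence in terms of $D_x$ and $D_\lambda$.

Carmon and Hinder [17] formalized the price of adaptivity in stochastic minimization; see also [18,19]. Their polynomial lower bounds use rare samples and an unknown gradient bound. Cutkosky and Boahen [20] found a frontier of guarantees in adversarial online learning with unknown scales. In our hard instances the objective is linear and noise-free, and it may be disclosed to the method.

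### 2.1 Contributions

First, we construct two instances that $N$ exact ADMM subproblems cannot reliably distinguish, one with $D_\lambda=0$ and one with $D_x=0$. The resulting lower bound exceeds the tuned rate by an arbitrarily large factor. It shows that, in the worst case, a fixed penalty is optimal up to a constant among all adaptive methods in our oracle model. The two-instance bound also holds for deterministic matrix–vector methods on linear programs.

Second, for residual bounds of regular growth we determine the optimal violation up to constants, and we give a stochastic ADMM that attains it above the noise floor.

Third, we determine what remains possible without a multiplier bound when $g=0$. A residual bound of order $(1+D_x^p)/\sqrt N$ is compatible with uniformly vanishing violation exactly when $p>3/2$.

Several techniques are borrowed. Chain instances and resisting oracles are classical [13,21]. Splitting a chain between two proximal oracles, and hiding it by random directions and small slacks, follows [14]. The one-step ADMM inequality is standard [5,6]. Using the movement of iterates to test a guessed distance is in the spirit of [3].

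### 2.2 Notations

Norms are Euclidean. A multiplier is a vector $\lambda^*$ such that

$$
\mathcal R(x,y)\ge\langle\lambda^*,Kx+By-c\rangle\qquad\text{for all }(x,y)\in X\times Y. \tag{4}
$$

We put $D_x=\|x^*-x_0\|$ and $D_\lambda=\|\lambda^*\|$. Guarantees are understood to hold for every choice of a solution $(x^*,y^*)$ and a multiplier. By (4), $\mathcal R\ge-D_\lambda\mathcal V$.

The class $\mathcal P(r,s)$ consists of the instances, in any dimension, that have a solution with $D_x\le r$ and a multiplier with $D_\lambda\le s$. We write $\mathbb E_P$ for expectation over a run on the instance $P$.

## 3 Lower Bounds and a Matching Stochastic ADMM

### 3.1 Lower Bounds

A *method* knows $f,X,K,B,c$ and the starting point completely, so it can solve any $x$-subproblem for free. It learns about $(g,Y)$ through *calls*

$$
(w,\Lambda)\ \longmapsto\ \operatorname*{argmin}_{y\in Y}\ g(y)+\tfrac12\langle By-w,\Lambda(By-w)\rangle. \tag{5}
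$$

Here $w$ is any vector and $\Lambda$ is any positive diagonal matrix. The call also returns the value of $g$ at the minimizer. The method may use any measurable, adaptive and randomized rule, and it must output a point of $X\times Y$. The $y$-update of SAI is one call with $\Lambda$ a multiple of the identity.

**Theorem 3.1** *Let $N\ge1$ and $r,s>0$. Restrict attention to instances of one of the following forms:*

*(a) $g=0$, and $f$ is linear with $\|\nabla f\|\le s/N$;*

*(b) $f=0$, and $g$ is linear.*

*Suppose a method makes at most $N$ calls on all such instances in $\mathcal P(r,0)$, or on all such instances in $\mathcal P(0,s)$. Then there are instances $P\in\mathcal P(r,0)$ and $Q\in\mathcal P(0,s)$ of that form, in a dimension depending only on $N$, such that*

$$
\mathbb E_P\mathcal R+\min\big\{s\,\mathbb E_Q\mathcal V,\ s\,\mathbb E_P\mathcal V,\ \mathbb E_Q|\mathcal R|\big\}\ \ge\ \frac{rs}{4N}. \tag{6}
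$$

The method may know $r$ and $s$. Both instances have $D_xD_\lambda=0$, so no method with $N$ calls satisfies $\mathbb E|\mathcal R|\le C_ND_xD_\lambda$ on all instances, whatever the constant $C_N$.

More generally, suppose $\mathbb E|\mathcal R|\le(\varphi(D_x)+\psi(D_\lambda))/N$, where $\varphi,\psi$ are nondecreasing and vanish at zero. Then (6) forces the Young-type inequality $\varphi(r)+\psi(s)\ge rs/4$.

The same obstruction appears when the unknown object is the matrix.

**Proposition 3.1** *Consider linear programs $\min\{f(x):x\in X,\ Kx=0\}$, with $X$ a half-space and $x_0=0$. Suppose a deterministic method accesses $K$ through at most $N$ evaluations $(x,\lambda)\mapsto(Kx,K^T\lambda)$ and outputs a point of $X$. For all $r,s>0$, there are such programs $P\in\mathcal P(r,0)$ and $Q\in\mathcal P(0,s)$, with $2N+1$ variables, on which*

$$
\mathcal R_P+s\mathcal V_Q\ge \frac{rs}{4N}.
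$$

For $H\ge1$, define the *price* of a method with $N$ calls as the least $\pi$ such that

$$
\mathbb E\mathcal R\le\pi\,\frac{rs}{N},\qquad \mathbb E\mathcal V\le\pi\,\frac rN
$$

on every instance in $\mathcal P(r,s)$ with $f=0$, for all $r,s>0$ with $1/H\le s/r\le H$.

**Corollary 3.1** *Every method with $N$ calls has price at least $H/8$. The average of $N$ ADMM iterations (7)–(9), with $G=0$ and the fixed penalty $\rho=1$, has price at most $4H$.*

### 3.2 Restarted Stochastic ADMM with Importance Sampling

The algorithm takes positive primal scales $r_j$ and dual scales $s_j$, $j\ge0$. Stage $j$ uses the penalty $s_j/r_j$ and monitors the scaled displacement

$$
Z_j(x,y,\lambda)=\Big(\frac{x-x_0}{r_j},\ \frac{B(y-y_0)}{r_j},\ \frac{\lambda}{s_j}\Big).
$$

It restarts when this vector leaves the unit ball.

**Algorithm 1**

1. Set $j=0$, $W=0$ and $(x,y,\lambda)=(x_0,y_0,0)$.
2. Put $\rho=s_j/r_j$, draw $G$ at $x$ as in (2), and compute

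$$
x^+=\operatorname*{argmin}_{u\in X}\ \langle G-K^T\lambda,u\rangle+\tfrac\rho2\|Ku+By-c\|^2+\tfrac\rho2\|u-x\|^2, \tag{7}
$$

$$
y^+\in\operatorname*{argmin}_{u\in Y}\ g(u)-\langle\lambda,Bu\rangle+\tfrac\rho2\|Kx^++Bu-c\|^2, \tag{8}
$$

$$
\lambda^+=\lambda-\rho(Kx^++By^+-c). \tag{9}
$$

3. Put $z=Z_j(x,y,\lambda)$ and $z^+=Z_j(x^+,y^+,\lambda^+)$. Let $\alpha$ be the largest number in $[0,\min\{1,N-W\}]$ with $\|z+\alpha(z^+-z)\|\le1$. Record $(x^+,y^+)$ with weight $\alpha$, and add $\alpha$ to $W$.
4. If $W=N$, stop and output the weighted average of the points recorded in all stages.
5. If $\|z^+\|\le1$, set $(x,y,\lambda)=(x^+,y^+,\lambda^+)$. Otherwise *restart*: increase $j$ by one and set $(x,y,\lambda)=(x_0,y_0,0)$. Return to step 2.

Each iteration uses one sample and one call (5).

**Theorem 3.2** *Suppose that*

$$
1\le r_{j+1}/r_j\le2,\qquad 1\le s_{j+1}/s_j\le2,\qquad s_0\ge40\sigma\sqrt N.
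$$

*Let $k$ be any index with $r_k\ge16D_x$ and $s_k\ge16D_\lambda$. Then Algorithm 1 satisfies*

$$
\mathbb E\mathcal R\le\frac1N\Big(\frac{r_0s_0}{8}+\frac32D_x\sum_{j:\,r_j<24D_x}s_j\Big),
\qquad
\mathbb E\mathcal V\le\frac2N\sum_{j=0}^kr_j. \tag{10}
$$

*The expected number of iterations is at most $N+k+1$. If also $s_k\ge9\sigma N$, there are at most $N+k$ iterations on every run.*

*If $g=0$, all these statements hold with $3\sigma N$ in place of $D_\lambda$, and no multiplier need exist.*

Call $\varphi:(0,\infty)\to(0,\infty)$ *regular* if, for some $1<p_1\le p_2<\infty$, the function $\varphi(r)/r^{p_1}$ is nondecreasing and $\varphi(r)/r^{p_2}$ is nonincreasing. Put $\varphi(0)=0$ and

$$
\varphi^*(s)=\sup_{r\ge0}\{rs-\varphi(r)\}.
$$

At $s=0$, read $\varphi^*(s)/s$ as zero.

**Theorem 3.3** *Let $\varphi$ be regular, and choose $r_0>0$ with $s_0:=\varphi(r_0)/r_0\ge40\sigma\sqrt N$.*

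*(i) Define the scales by $\varphi(r_j)=r_js_j=2^j\varphi(r_0)$. There is $C=C(p_1,p_2)$ such that, on every instance with a multiplier, Algorithm 1 uses at most $N+C\log(2+N+D_x/r_0+D_\lambda/s_0)$ iterations and satisfies*

$$
\mathbb E\mathcal R\le C\,\frac{\varphi(r_0)+\varphi(D_x)}{N},
\qquad
\mathbb E\mathcal V\le\frac CN\Big(r_0+D_x+\frac{\varphi^*(D_\lambda)}{D_\lambda}\Big), \tag{11}
$$

$$
\mathbb E|\mathcal R|\le C\,\frac{\varphi(r_0)+\varphi(D_x)+\varphi^*(D_\lambda)}{N}. \tag{12}
$$

*(ii) Restrict attention to instances with $f=0$, and let $r\ge r_0$, $s\ge s_0$ and $A\ge1$. Suppose a method satisfies $\mathbb E\mathcal R\le A(\varphi(r_0)+\varphi(D_x))/N$ on all of them, and makes at most $N$ calls on those in $\mathcal P(r,s)$. Then, with $C'=C'(p_1,A)$,*

$$
\sup_{\mathcal P(r,s)}\mathbb E\mathcal V\ \ge\ \frac1{C'N}\Big(r+\frac{\varphi^*(s)}{s}\Big). \tag{13}
$$

The two parts match up to constants whenever the logarithmic overhead is $O(N)$. When $\sigma=0$, any $r_0>0$ is allowed.

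## 4 Complexity Analysis

### 4.1 Auxiliary Estimates

Let $u$ be uniform on the unit sphere of a subspace of $\mathbb R^d$ of dimension at least $d-N$. For a fixed unit vector $v\in\mathbb R^d$, the spherical cap bound [22, Lemma 2.2] gives

$$
\operatorname{Prob}(|\langle u,v\rangle|>t)\le2e^{-(d-N)t^2/2}.
$$

Let $\Pi_T$ be the orthogonal projector onto a fixed subspace $T$ of dimension at most $m$. Applying the cap bound to an orthonormal basis of $T$ yields

$$
\operatorname{Prob}(\|\Pi_Tu\|>\delta)\le2m\exp\Big(-\frac{(d-N)\delta^2}{2m}\Big). \tag{14}
$$

The next lemma handles diagonal penalties with arbitrary condition numbers.

**Lemma 4.1** *For $\delta\in(0,1)$ there is an integer $m_\delta$ with the following property. For every positive diagonal $\Lambda\in\mathbb R^{d\times d}$, there is a family of at most $2d+1$ linear spaces of matrices, each of dimension at most $m_\delta$. For every $\nu\ge0$, one of these spaces contains a matrix $\Gamma$ with $\|\Gamma(\Lambda+\nu I)-I\|\le\delta$.*

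*Proof* Call an index $i$ low if $\Lambda_{ii}<\delta\nu$, high if $\nu<\delta\Lambda_{ii}$, and middle otherwise. Let $\hat\Lambda_{ii}$ be $\Lambda_{ii}$ rounded up to an integer power of $1+\delta$. Take $\Gamma$ diagonal, with entries $1/\nu$, $1/\Lambda_{ii}$ and $1/(\hat\Lambda_{ii}+\nu)$ in the three cases, respectively. Each diagonal entry of $\Gamma(\Lambda+\nu I)$ is then within $\delta$ of one.

On the middle indices, $\Lambda_{ii}\in[\delta\nu,\nu/\delta]$. Hence $\hat\Lambda_{ii}$ takes at most $2+2\log(1/\delta)/\log(1+\delta)$ values there. The matrix $\Gamma$ lies in the span of the coordinate projectors onto these level sets, the projector onto the low indices, and the restriction of $\Lambda^{-1}$ to the high indices.

This span depends on $\nu$ only through the partition into low, middle and high indices. As $\nu$ increases, each index changes class at most twice. There are therefore at most $2d+1$ partitions. □

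For the upper bounds, write $z^\circ=Z_j(x^*,y^*,0)$. Feasibility of the starting point gives $B(y^*-y_0)=K(x_0-x^*)$, so

$$
\|z^\circ\|\le\sqrt2\,D_x/r_j. \tag{15}
$$

**Lemma 4.2** *Consider an iteration (7)–(9) with $\rho=s_j/r_j$. Let $\bar G$ be the mean of $G$ given the past, and put $\zeta=\langle G-\bar G,x^*-x\rangle$. Then*

$$
\mathcal R(x^+,y^+)\le\frac{r_js_j}{2}\big(\|z-z^\circ\|^2-\|z^+-z^\circ\|^2\big)+\frac{2\sigma^2}{\rho}+\zeta. \tag{16}
$$

*Proof* Put $v=Kx^++By^+-c$ and $\Delta=B(y^+-y)$. The optimality conditions of (7) and (8) give

$$
\begin{aligned}
\langle G,x^+-x^*\rangle&\le\langle\lambda^++\rho\Delta,K(x^+-x^*)\rangle-\rho\langle x^+-x,x^+-x^*\rangle,\\
g(y^+)-g(y^*)&\le\langle\lambda^+,B(y^+-y^*)\rangle.
\end{aligned}
$$

Since $K(x^+-x^*)=v-B(y^+-y^*)$, the right-hand sides add up to

$$
\langle\lambda^+,v\rangle+\rho\langle\Delta,v\rangle-\rho\langle\Delta,B(y^+-y^*)\rangle-\rho\langle x^+-x,x^+-x^*\rangle.
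$$

Use $v=(\lambda-\lambda^+)/\rho$, and write the first, third and fourth terms as differences of squares. The sum becomes

$$
\frac{r_js_j}{2}\big(\|z-z^\circ\|^2-\|z^+-z^\circ\|^2\big)-\frac\rho2\|v-\Delta\|^2-\frac\rho2\|x^+-x\|^2.
$$

By (2) and the Lipschitz property of $f$,

$$
\begin{aligned}
f(x^+)-f(x^*)&\le\langle\bar G,x-x^*\rangle+\sigma\|x^+-x\|\\
&\le\langle G,x^+-x^*\rangle+2\sigma\|x^+-x\|+\zeta.
\end{aligned}
$$

The inequality $2\sigma t-\rho t^2/2\le2\sigma^2/\rho$ completes the proof. □

### 4.2 Proof of Theorem 3.1

*Proof* The two instances share a chain of inequalities. Its far end is free in $P$ and pinned in $Q$.

*Step 1: the instances.* Put

$$
h=\frac r{\sqrt2},\qquad\beta=\frac{2s}{5N},\qquad\gamma=\frac1{\sqrt{2N}},\qquad\varepsilon=\frac{\gamma}{10(N+1)},\qquad\delta=\frac\varepsilon8.
$$

Write $x=(t,x')\in\mathbb R\times\mathbb R^d$ and $y=(\tau,y',y'')\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. Let

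$$
Kx=\big(t,\ x'/\sqrt2,\ x'/\sqrt2\big),\qquad B=-I,\qquad c=0,\qquad(x_0,y_0)=(0,0).
$$

The map $K$ is an isometry. For orthonormal $u_1,\dots,u_N\in\mathbb R^d$, define the linear functions

$$
a_j=\langle u_j,y'\rangle,\quad b_j=\langle u_j,y''\rangle\quad(1\le j\le N),\qquad b_0=\gamma\tau,\qquad a_{N+1}=0.
$$

For $1\le k\le N+1$, let

$$
Y_k=\big\{y:\ \|y\|\le2\tau,\quad b_{j-1}-a_j\le\varepsilon\tau\ \text{ for }1\le j\le k\big\}. \tag{17}
$$

The two forms differ as follows.

- In form (a), take $X=\{x:t\le h\}$, $f(x)=-\beta t$ and $g=0$.
- In form (b), take $X=\mathbb R^{1+d}$, $f=0$ and $g(y)=-\beta\tau$, and add the constraint $\tau\le h$ to every $Y_k$.

The instance $P$ has $Y=Y_N$, and the instance $Q$ has $Y=Y_{N+1}$.

*Step 2: solutions and multipliers.* Put $\bar u=\sum_ju_j$. In $P$, consider $x^*=(h,\sqrt2\gamma h\bar u)$ and $y^*=Kx^*$. At this point $\|x^*\|=\|y^*\|=\sqrt2h=r$, and $b_{j-1}=a_j=\gamma h$ for $1\le j\le N$. It is therefore feasible. Its objective value $-\beta h$ is minimal over all of $X\times Y$. Hence $F_P^*=-\beta h$, zero is a multiplier, and $P\in\mathcal P(r,0)$.

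In $Q$, adding the $N+1$ chain inequalities gives $\sum_{j=1}^N(a_j-b_j)\ge\frac9{10}\gamma\tau$. Thus $\ell=\frac{10}{9\gamma}(0,\bar u,-\bar u)$ satisfies

$$
\langle\ell,y\rangle\ge\tau\ \text{ on }Y_{N+1},\qquad K^T\ell=0,\qquad\|\ell\|=\frac{20N}9.
$$

Let $e=(1,0,0)$. Take $\lambda^*=\beta(\ell-e)$ in form (a), and $\lambda^*=\beta\ell$ in form (b). In both cases,

$$
f(x)+g(y)-\langle\lambda^*,Kx-y\rangle=\beta\big(\langle\ell,y\rangle-\tau\big)\ge0\qquad\text{on }X\times Y.
$$

So the origin is optimal, $F_Q^*=0$, and $\lambda^*$ is a multiplier. Moreover,

$$
\|\lambda^*\|\le\beta\sqrt{1+400N^2/81}\le 5\beta N/2=s,
$$

so $Q\in\mathcal P(0,s)$.

*Step 3: each call reveals at most one link.* Draw $(u_1,\dots,u_N)$ uniformly among orthonormal frames, independently of the method's random seed $\omega$.

Consider an auxiliary run in which call $k$ is answered by the unique minimizer $y_k$ of (5) over $Y_k$. If the method stops early, or is undefined on these answers, pad the run with fixed calls up to call $N$. By induction, call $k$ is a function of $(\omega,u_1,\dots,u_{k-1})$, and $y_k$ is a function of $(\omega,u_1,\dots,u_k)$.

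We claim that, with probability tending to one as $d\to\infty$, uniformly over methods, the following holds for all $k\le N$:

$$
|a_j(y_k)|,\ |b_j(y_k)|\le\delta\|y_k\|\quad(k<j\le N),\qquad |b_k(y_k)|\le3\delta\|y_k\|. \tag{18}
$$

For the first part, condition on $(\omega,u_1,\dots,u_k)$ and apply (14) to $u_j$ and $T=\operatorname{span}(y_k',y_k'')$.

For the second part, condition on $(\omega,u_1,\dots,u_{k-1})$. This fixes the call $(w,\Lambda)$. Let $w''$ and $\Lambda''$ be its blocks corresponding to $y''$, and put

$$
U=\operatorname{span}(\Lambda''w'',u_1,\dots,u_{k-1}).
$$

Apply Lemma 4.1 to $\Lambda''$. For each resulting space $\mathcal G$, let $T_{\mathcal G}=\operatorname{span}\{\Gamma u:\Gamma\in\mathcal G,\ u\in U\}$. These are at most $2d+1$ fixed subspaces, each of dimension at most $m_\delta N$. By (14) and a union bound, $\|\Pi_{T_{\mathcal G}}u_k\|\le\delta$ for all of them, with probability tending to one.

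Assume this event occurs and that $y_k\ne0$; if $y_k=0$ there is nothing to prove. The point $y^*/2$ from Step 2 satisfies every constraint of $Y_k$ strictly, so the KKT conditions hold at $y_k$. The chain inequalities of $Y_k$ involve $y''$ only through $b_1,\dots,b_{k-1}$. Stationarity in the block $y''$ therefore gives

$$
(\Lambda''+\nu I)y_k''\in U
$$

for some $\nu\ge0$, which comes from the constraint $\|y\|\le2\tau$.

Take $\Gamma$ from Lemma 4.1 for this $\nu$. The vector $\tilde y=\Gamma(\Lambda''+\nu I)y_k''$ belongs to some $T_{\mathcal G}$, and $\|\tilde y-y_k''\|\le\delta\|y_k''\|$. Hence

$$
|b_k(y_k)|\le\delta\|\tilde y\|+\delta\|y_k''\|\le3\delta\|y_k\|.
$$

This proves the claim.

Choose $d$, depending only on $N$, so that (18) has probability at least $9/10$. By Fubini's theorem, we can fix a frame for which (18) has probability at least $9/10$ over $\omega$. On this event, for $k<j\le N+1$,

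$$
b_{j-1}(y_k)-a_j(y_k)\le4\delta\|y_k\|\le\varepsilon\,\tau(y_k).
$$

Thus $y_k\in Y_{N+1}\subseteq Y_N\subseteq Y_k$, so $y_k$ is the correct answer for both $P$ and $Q$. The two real runs agree through the first $N$ calls. One of them stops by then, so both stop with the same output.

*Step 4: the inequality.* At this common output the two violations are equal, and

$$
\mathcal R_P-\mathcal R_Q=\beta h,\qquad-\mathcal R_Q\le\min\{s\mathcal V,\ |\mathcal R_Q|\}.
$$

The quantities $\mathcal R_P$, $\mathcal V$ and $|\mathcal R_Q|$ are nonnegative on every run. The left-hand side of (6) is therefore at least

$$
\frac9{10}\beta h=\frac{9\sqrt2}{50}\,\frac{rs}N\ge\frac{rs}{4N}.\qquad\square
$$

### 4.3 Proofs of Proposition 3.1 and Corollary 3.1

*Proof of Proposition 3.1* Let $x=(t,x')\in\mathbb R\times\mathbb R^{2N}$, $X=\{t\le h\}$ and $f=-\beta t$, with $h=r/\sqrt2$ and $\beta=s/(2\sqrt2N)$. Take orthonormal $u_1,\dots,u_N\in\mathbb R^{2N}$ and orthonormal $v_1,\dots,v_{N+1}\in\mathbb R^{2N+1}$. Put $b_0=t/\sqrt N$, $b_j=\langle u_j,x'\rangle$, and

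$$
K_Px=\frac12\sum_{j=1}^N(b_{j-1}-b_j)v_j,\qquad K_Qx=K_Px+\frac12b_Nv_{N+1}.
$$

Both matrices have norm at most one.

The point $x^*=(h,hN^{-1/2}\sum_ju_j)$ has norm $r$, satisfies $K_Px^*=0$, and minimizes $f$ over $X$. Hence $P\in\mathcal P(r,0)$. The vector $\lambda^*=-2\beta\sqrt N\sum_jv_j$ has norm at most $s$ and satisfies $\langle\lambda^*,K_Qx\rangle=f(x)$. Hence $Q\in\mathcal P(0,s)$. The optimal values differ by $\beta h=rs/(4N)$.

We choose the vectors during the run. After query $k$, choose $u_k$ orthogonal to the earlier $u_j$ and to the $x'$-parts of all queries so far. Choose $v_k$ orthogonal to the earlier $v_j$ and to the $\lambda$-parts of those queries. At the end, choose $v_{N+1}$ in the same way. The dimensions allow these choices.

The answer to query $k$ involves only vectors chosen by then, and it is the same for $K_P$ and $K_Q$. The outputs therefore coincide, and

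$$
\mathcal R_P+s\mathcal V_Q\ge\mathcal R_P-\mathcal R_Q=\frac{rs}{4N}.\qquad\square
$$

*Proof of Corollary 3.1* Apply Theorem 3.1(b) with $r=s=1$. Since $P\in\mathcal P(1,1/H)$ and $Q\in\mathcal P(1/H,1)$, both $\mathbb E_P\mathcal R$ and $\mathbb E_Q\mathcal V$ are at most $\pi/(HN)$. Now (6) gives $\pi\ge H/8$.

For the upper bound, sum (16) over $N$ iterations with $r_j=s_j=1$ and $\sigma=0$. Let $\lambda_N$ be the last multiplier iterate. By (9), (15) and convexity, the average satisfies

$$
N\mathcal V=\|\lambda_N\|,\qquad-D_\lambda\|\lambda_N\|\le N\mathcal R\le D_x^2-\tfrac12\|\lambda_N\|^2.
$$

On $\mathcal P(r,s)$, it follows that $N\mathcal R\le r^2\le Hrs$ and $N\mathcal V\le\sqrt2r+2s\le4Hr$. □

### 4.4 Proof of Theorem 3.2

*Proof* Let $\kappa$ be the index of the last stage. Every iteration starts with $\|z\|\le1$. An iteration that does not end a stage has $\alpha=1$ and leaves $W<N$. Each stage therefore has at most $N$ iterations, and the run has at most $N+\kappa$.

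*Step 1: one stage.* Summing over the iterations of stage $j$, define

$$
S_j=\sum\alpha\,\mathcal R(x^+,y^+),\qquad V_j=\sum\alpha\,(Kx^++By^+-c),\qquad M_j=\sum\zeta.
$$

Let $\hat z=z+\alpha(z^+-z)$ at the last iteration of the stage. Then $\|\hat z\|\le1$, with equality if the stage ends in a restart. By (9), the last block of $\hat z$ equals $-V_j/r_j$. Hence

$$
\|V_j\|\le r_j. \tag{19}
$$

At the last iteration, convexity of the squared norm gives

$$
\alpha\big(\|z-z^\circ\|^2-\|z^+-z^\circ\|^2\big)\le\|z-z^\circ\|^2-\|\hat z-z^\circ\|^2.
$$

Also, $|\zeta|\le2\sigma(r_j+D_x)$ throughout the stage, and only the last weight can differ from one. Multiplying (16) by $\alpha$ and summing, we obtain

$$
S_j\le r_js_j\Big(\langle\hat z,z^\circ\rangle-\frac12\|\hat z\|^2\Big)+\frac{2N\sigma^2r_j}{s_j}+2\sigma(r_j+D_x)+M_j.
$$

With (15) and $s_j\ge40\sigma\sqrt N$, this becomes

$$
S_j\le\frac32s_jD_x+\frac1{16}r_js_j-\frac12r_js_j\,\mathbf 1\{j<\kappa\}+M_j. \tag{20}
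$$

*Step 2: late restarts are unlikely.* Let $j\ge k$. By (4) and (19),

$$
S_j\ge-D_\lambda r_j\ge-r_js_j/16. \tag{21}
$$

If stage $j$ ends in a restart, then (20), (21) and $D_x\le r_j/16$ imply $M_j\ge r_js_j/4$.

Conditionally on the history before the stage, $M_j$ is a stopped martingale with at most $N$ increments, each bounded by $17\sigma r_j/8$. If $\sigma=0$, a restart is impossible. Otherwise, Azuma's inequality bounds its conditional probability by

$$
\exp\Big(-\frac{2s_j^2}{289N\sigma^2}\Big)\le\frac14.
$$

Thus $\operatorname{Prob}(\kappa\ge k+i)\le4^{-i}$ for $i\ge0$, and $\mathbb E\kappa\le k+1$. If $s_k\ge9\sigma N$, then $M_k\le\frac{17}{72}r_ks_k<\frac14r_ks_k$, so $\kappa\le k$ on every run. This proves the iteration bounds.

*Step 3: the violation.* By (19) and $r_{k+i}\le2^ir_k$,

$$
N\,\mathbb E\mathcal V\le\sum_{j\le k}r_j+\sum_{i\ge1}4^{-i}2^ir_k\le2\sum_{j\le k}r_j.
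$$

*Step 4: the residual.* The tail bound on $\kappa$ shows that the sum of $|\zeta|$ over the whole run is integrable. Hence $\mathbb E\sum_{j\le\kappa}M_j=0$.

By convexity, $N\mathcal R\le\sum_{j\le\kappa}S_j$. Sum (20), and use $r_js_j\ge r_{j+1}s_{j+1}/4$ in the negative terms. This gives

$$
N\mathcal R\le\frac{r_0s_0}8+\sum_{j\le\kappa}s_j\Big(\frac32D_x-\frac{r_j}{16}\Big)+\sum_{j\le\kappa}M_j.
$$

In the first sum, the terms with $r_j\ge24D_x$ are nonpositive. Taking expectations proves (10).

*Step 5: the case $g=0$.* The multiplier was used only in (21). In every iteration,

$$
\|\alpha z^+\|\le\|z+\alpha(z^+-z)\|+(1-\alpha)\|z\|\le2.
$$

For $j\ge k$ it follows that $\alpha\|x^+-x^*\|\le2r_j+D_x\le3r_j$. Since $f$ is $\sigma$-Lipschitz and $g=0$, we get $S_j\ge-3\sigma Nr_j$. This is (21) with $3\sigma N$ in place of $D_\lambda$. □

### 4.5 Proof of Theorem 3.3

*Proof* Regularity makes $\varphi$ a continuous increasing bijection of $[0,\infty)$, so the scales are well defined. Put $q_1=p_1/(p_1-1)$. For $L\ge1$,

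$$
\varphi(Lr)\le L^{p_2}\varphi(r),\qquad\varphi^*(Ls)\le L^{q_1}\varphi^*(s). \tag{22}
$$

For the second inequality, substitute $r=L^{q_1-1}r'$ in the supremum and use $\varphi(r)\ge L^{q_1}\varphi(r')$.

(i) Regularity gives

$$
2^{1/p_2}\le r_{j+1}/r_j\le2^{1/p_1},\qquad 2^{1/q_1}\le s_{j+1}/s_j\le2.
$$

So Theorem 3.2 applies, and each partial sum of either sequence is at most a constant times its last term.

If $r_j<24D_x$, then $s_j\le\varphi(24D_x)/(24D_x)$. Together with (10) and (22), this proves the residual bound in (11).

Let $k$ be the least index allowed in Theorem 3.2. If $k\ge1$, then $r_{k-1}<16D_x$ or $s_{k-1}<16D_\lambda$. In the second case,

$$
\varphi^*(32D_\lambda)\ge(32D_\lambda-s_{k-1})r_{k-1}\ge16D_\lambda r_{k-1}.
$$

In all cases, $r_k\le r_0+32D_x+\varphi^*(32D_\lambda)/(8D_\lambda)$. The violation bound follows from (10) and (22).

For (12), combine (11) with $|\mathcal R|\le\mathcal R+2D_\lambda\mathcal V$, and apply $tD_\lambda\le\varphi(t)+\varphi^*(D_\lambda)$ at $t=r_0$ and $t=D_x$.

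The iteration count follows from the geometric growth of both sequences and from $9\sigma N/s_0\le\sqrt N$.

(ii) Let $V$ be $N$ times the supremum in (13). Apply Theorem 3.1(b) with parameters $(r,s')$, using the call limit on $\mathcal P(r,0)$ and the term $\mathbb E_P\mathcal V$. We get

$$
A(\varphi(r_0)+\varphi(r))+s'V\ge rs'/4.
$$

Letting $s'\to\infty$ gives $V\ge r/4$.

Next apply the theorem with parameters $(r',s)$, using the call limit on $\mathcal P(0,s)$ and the term $\mathbb E_Q\mathcal V$. Taking the supremum over $r'$ gives

$$
sV\ge A\varphi^*\Big(\frac s{4A}\Big)-Ar_0s_0\ge A(4A)^{-q_1}\varphi^*(s)-Ars.
$$

Since $r\le4V$, we obtain $\varphi^*(s)/s\le5(4A)^{q_1}V$. This proves (13). □

## 5 Examples

Throughout this section, $\sigma>0$.

### 5.1 The Bounds of SAI

Choose $\theta=1/r_0$ and $\rho=40\sigma\sqrt N/r_0$ in (3). The bounds become

$$
\mathbb E\mathcal R\lesssim\frac{\rho(r_0^2+D_x^2)}N,\qquad\mathbb E\mathcal V\lesssim\frac{r_0+D_x+D_\lambda/\rho}N.
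$$

Thus a change of parameters already removes the $N^{-3/4}$ term. What remains is (11) for $\varphi(r)=\rho r^2$. By Theorem 3.3(ii), a method with this residual bound cannot improve the violation by more than a constant factor on any class $\mathcal P(r,s)$ with $r\ge r_0$ and $s\ge\rho r_0$. The omitted smoothness terms vanish on the hard instances.

### 5.2 Feasibility Without a Multiplier Bound

**Corollary 5.1** *Let $p>1$, $q=p/(p-1)$ and $r_0>0$, and consider the instances satisfying (2) with $g=0$. With suitable scales, Algorithm 1 uses $N+O_p(\log(2+N+D_x/r_0))$ iterations and achieves*

$$
\mathbb E\mathcal R\le C_p\frac{\sigma r_0}{\sqrt N}\Big(1+\Big(\frac{D_x}{r_0}\Big)^p\Big),
\qquad
\mathbb E\mathcal V\le C_p\Big(\frac{D_x}N+r_0N^{(q-3)/2}\Big).
$$

*Conversely, suppose a method with $N$ calls satisfies this residual bound with a constant $A$, and $N\ge(16A)^2$. Then on some instance with $D_x=0$,*

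$$
\mathbb E\mathcal V\ge\tfrac18(16A)^{1-q}\,r_0N^{(q-3)/2}.
$$

*Proof* Take $s_0=40\sigma\sqrt N$, $r_j=2^{j/p}r_0$ and $s_j=2^{j/q}s_0$. Apply Theorem 3.2 with $3\sigma N$ in place of $D_\lambda$. Since $r_j/r_0=(s_j/s_0)^{q-1}$, the least admissible $k$ has $r_k\le C_p(D_x+r_0N^{(q-1)/2})$. Summing the geometric series in (10) gives the upper bounds.

For the converse, apply Theorem 3.1(a) with $s=\sigma N$ and $r=ar_0$, where $a=(\sqrt N/(16A))^{q-1}\ge1$. Then

$$
\frac N{r_0}\,\mathbb E_Q\mathcal V\ge\frac a4-\frac{2Aa^p}{\sqrt N}=\frac a8.\qquad\square
$$

For the quadratic dependence in [1], the optimal multiplier-free rate is $N^{-1/2}$. A multiplier-free rate of $N^{-3/4}$ requires $p\ge3$. For $p\le3/2$, the worst-case violation does not tend to zero.

### 5.3 Parameter-Free Residual Bounds

Without the affine constraint and with $g=0$, the method of [2] achieves

$$
\mathbb E\mathcal R\le\frac{A\sigma}{\sqrt N}\Big(r_0+D_x\sqrt{\log(1+D_x/r_0)}\Big)
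$$

for an absolute constant $A$. Suppose a method with $N\ge(16A)^2$ calls had this guarantee for (1) with $g=0$.

Apply Theorem 3.1(a) with $s=\sigma N$, and with $r$ defined by $\log(1+r/r_0)=N/(16A)^2$. Then $r\ge r_0$, so $\mathbb E_P\mathcal R\le\sigma r/8$. Hence

$$
\mathbb E_Q\mathcal V\ge\frac{r_0}{8N}\Big(e^{N/(16A)^2}-1\Big).
$$

The worst-case violation of such a method is exponentially large in $N$, even on instances whose starting point is optimal.

### 5.4 One Known Distance

The polynomial loss requires both distances to be unknown. Suppose a number $s\ge\max\{D_\lambda,3\sigma\sqrt N\}$ is known. Theorem 3.2 with $r_j=2^jr_0$ and $s_j=16s$ gives

$$
\mathbb E\mathcal R\lesssim\frac sN\Big(r_0+D_x\log\Big(2+\frac{D_x}{r_0}\Big)\Big),\qquad\mathbb E\mathcal V\lesssim\frac{r_0+D_x}N.
$$

If instead a positive $r\ge D_x$ is known, take $r_j=24r$ and $s_j=2^js_0$ with $s_0\ge40\sigma\sqrt N$. Then

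$$
\mathbb E\mathcal R\le\frac{3rs_0}N,\qquad\mathbb E\mathcal V\lesssim\frac rN\log\Big(2+\frac{D_\lambda}{s_0}\Big).
$$

## 6 Conclusions

In high dimension, no rule for adapting scalar or diagonal penalties recovers the tuned ADMM bounds when both distances are unknown. For residual bounds of regular growth, the conjugate function determines the best possible violation, and a restarted stochastic ADMM attains it above the noise floor.

The lower bounds leave room for gains in fixed dimension, under additional structure such as error bounds, or with nondiagonal penalties. We have not determined whether the logarithms in Sect. 5.4 are necessary.

## References

1. Chen, C., Chen, Y., Ouyang, Y., Pasiliao, E.: Stochastic accelerated alternating direction method of multipliers with importance sampling. J. Optim. Theory Appl. **179**, 676–695 (2018)
2. McMahan, H.B., Orabona, F.: Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. In: COLT (2014)
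3. Carmon, Y., Hinder, O.: Making SGD parameter-free. In: COLT (2022)
4. Zhao, P., Zhang, T.: Stochastic optimization with importance sampling for regularized loss minimization. In: ICML (2015)
5. He, B., Yuan, X.: On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. **50**, 700–709 (2012)
6. Ouyang, H., He, N., Tran, L., Gray, A.: Stochastic alternating direction method of multipliers. In: ICML (2013)
7. Ouyang, Y., Chen, Y., Lan, G., Pasiliao, E.: An accelerated linearized alternating direction method of multipliers. SIAM J. Imaging Sci. **8**, 644–681 (2015)
8. He, B., Yang, H., Wang, S.: Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. J. Optim. Theory Appl. **106**, 337–356 (2000)
9. Xu, Z., Figueiredo, M., Goldstein, T.: Adaptive ADMM with spectral penalty parameter selection. In: AISTATS (2017)
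10. Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads. arXiv:2612.08436 (2026)
11. Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827 (2026)
12. Applegate, D., Díaz, M., Hinder, O., Lu, H., Lubin, M., O'Donoghue, B., Schudy, W.: Practical large-scale linear programming using primal-dual hybrid gradient. In: NeurIPS (2021)
13. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
14. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NeurIPS (2016)
15. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
16. Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. In: NeurIPS (2024)
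17. Carmon, Y., Hinder, O.: The price of adaptivity in stochastic convex optimization. In: COLT (2024)
18. Attia, A., Koren, T.: How free is parameter-free stochastic optimization? In: ICML (2024)
19. Khaled, A., Jin, C.: Tuning-free stochastic optimization. In: ICML (2024)
20. Cutkosky, A., Boahen, K.: Online learning without prior information. In: COLT (2017)
21. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
22. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press, Cambridge (1997)
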